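\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Differentially Private Quadratic and Semidefinite ERM\\ without Noisy Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

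\begin{abstract}
We determine, up to logarithmic factors, the optimal error of differentially private semidefinite and linear programming when the objective is an average of $n$ matrices of bounded spectral norm. With $d\times d$ matrices and $m$ constraints, it is $\sqrt d\,m^{1/4}/(n\varepsilon)$. For linear programs it is $\sqrt m/(n\varepsilon)$. Our algorithms solve $O(\log n)$ convex programs and return exactly feasible points. As a consequence, nonconvex problems such as the trust-region subproblem can be solved globally with error smaller by a factor of about $\sqrt d$ than the bound obtained from a noisy Hessian.
\end{abstract}

\section{Introduction}

A differentially private (DP) second-order method must extract a step from a Hessian that depends on sensitive data. Wang and Xu \cite{WX} and Gao and Wright \cite{GW} add Gaussian noise to the Hessian and then solve a trust-region or eigenvalue subproblem. When the Hessian of each loss is bounded in spectral norm, this approach pays $\sqrt d$ twice: once to convert the sensitivity to the Frobenius norm, and once more in the spectral norm of the noise. Yet the step has only $d$ coordinates. We ask how accurately such subproblems can be solved when the Hessian is never released, and how the answer changes with the constraints.

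\begin{definition}[Constrained quadratic ERM]\label{def:erm}
Let $A_1=I,A_2,\dots,A_m$ be public symmetric $d\times d$ matrices and write $\A(X)=(\ip{A_j}{X})_{j\le m}$. Let $\Omega\subseteq\R^m$ be a public closed convex set on which the first coordinate is at most $1$, and suppose that
\begin{equation}\label{eq:K}
\K=\{X\succeq0:\ \A(X)\in\Omega\}
\end{equation}
is nonempty. Given a dataset of symmetric matrices $H_1,\dots,H_n$, the problem is
\begin{equation}\label{eq:erm}
\min_{X\in\K}\ \ip HX,\qquad H=\frac1n\sum_{i=1}^nH_i .
\end{equation}
In the \emph{diagonal case}, all matrices, including $X$, are diagonal. The \emph{excess risk} of a random $\hat X\in\K$ is $\E\ip H{\hat X}-\min_{X\in\K}\ip HX$.
\end{definition}

The substitution $X=UU^T$ turns \eqref{eq:erm} into a nonconvex quadratic problem with quadratic constraints. The eigenvalue subproblem has $m=1$, and the trust-region subproblem has $m=2$. The diagonal case contains linear programs with nonnegative variables, bounded total mass and a private objective.

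We quote earlier bounds on the excess risk in units of $1/(n\varepsilon)$, for $\|H_i\|\le1$ and without logarithmic factors. Perturbing $H$, as in \cite{DTTZ,GW}, gives $d$ in general and $\sqrt d$ in the diagonal case. Private convex optimization in general norms \cite{GLLST} gives the same orders, since it pays the square root of the ambient dimension. The exponential mechanism \cite{MT} over the vertices of a linear program gives $m$. Private linear and conic programs are studied in \cite{HRRU,SXZ}. Square-root improvements are known for special feasible sets: the sphere, by the noisy power method with gap-dependent factors \cite{HP}, subsets of fixed size \cite{SU}, and spanning trees \cite{PRWZ}. For general constraints, we know of no bound better than $d$, or $\min(\sqrt d,m)$ in the diagonal case.

Our results are expressed through
\begin{equation}\label{eq:kappa}
\kappa=d\sqrt m\quad\text{in general},\qquad \kappa=m\quad\text{in the diagonal case}.
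\end{equation}
Up to constants, this bounds the number of real parameters of an extreme point of $\K$, which has rank $O(\sqrt m)$ \cite{Bar,Pat} or at most $m$ nonzero entries, respectively. We prove the following.
\begin{itemize}
\item There are $(\varepsilon,\delta)$-DP algorithms with exactly feasible output and excess risk $\tilde O(\sqrt\kappa/(n\varepsilon))$ (Theorems~\ref{thm:sdp} and~\ref{thm:lp}). No eigengap, strict feasibility or conditioning is assumed. The improvement is quadratic for semidefinite programs with few constraints and for linear programs with many variables.
\item No private algorithm does better in the worst case, up to logarithmic factors (Theorem~\ref{thm:lower}). The matching order $d$ of the noisy Hessian is needed only when $m$ is of order $d^2$.
\item The analysis rests on a one-sided sampling inequality (Lemma~\ref{lem:sampling}): $\tilde O(\sqrt m)$ Gaussian samples overestimate no positive semidefinite member of an $m$-dimensional space of quadratic forms by more than a constant factor.
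\item We derive guarantees for global nonconvex quadratic minimization, for matchings, and for smooth nonconvex losses on $\K$.
\end{itemize}

Several ingredients come from earlier work. Kothari, Manurangsi and Velingker \cite{KMV} obtain privacy by stabilizing a convex relaxation with a regularizer. Gaussian samples with a stable covariance are used as a private mechanism in \cite{BBDS,AKTVZ}. The change of basis in Lemma~\ref{lem:sampling} follows the idea of Lewis's position \cite{Lew} and operator scaling \cite{Gur}. The lower bound uses the standard fingerprinting argument \cite{BUV,BSU}.

Section~2 fixes the notation. Section~3 gives the general algorithm, its semidefinite and diagonal versions, and the lower bound. Section~4 contains the applications.

\section{Preliminaries}

Two datasets are neighbors if they differ in one sample. Appendix~\ref{app:dp} lists the facts we need about $(\varepsilon,\delta)$-DP, R\'enyi DP (RDP) and zCDP. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The letters $C$ and $c$ denote positive absolute constants, and $\tilde O$ hides polylogarithmic factors, including in $1/\delta$. We take $\varepsilon\le1$, $0<\delta\le1/3$, $d\ge3$ and $m\le d^2$, with $m\le d$ in the diagonal case.

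\begin{assumption}\label{ass}
Every sample satisfies $\|H_i\|\le B_H$. Hence neighboring datasets have
\[
\|H-H'\|\le\Delta:=2B_H/n .
\]
\end{assumption}

This is the Hessian bound of \cite{GW}. In the upper bounds we also assume that $\tr X=1$ on $\K$. To reduce to this case, add a slack row and column, pad the $H_i$ and $A_j$ with zeros, and require total trace $1$. The leading blocks of the new feasible matrices are exactly the old feasible matrices, and $d$ and $m$ each grow by one.

\section{Algorithms and their Properties}

A stable near-minimizer of \eqref{eq:erm} may have full rank, and then it holds too much information to publish. We publish only a low-rank piece of a solution and require that this piece can be \emph{completed} to a good feasible point. The completion stays hidden. Finding one is a problem of the same form with smaller trace, so we can repeat.

\begin{definition}\label{def:step}
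A \emph{release step} on a set $\K'$ of the form \eqref{eq:K} computes a hidden $Y\in\K'$ and outputs $P\succeq0$. It is \emph{$\alpha$-accurate} if
\[
\E\ip HY\le\min_{X\in\K'}\ip HX+\alpha
\]
and there is an event $\mathcal E$ of probability at least $1-1/(100n)$ such that
\begin{itemize}
\item[(i)] on $\mathcal E$, we have $\tr P\le1/2$, and some $Y'\in\K'$ satisfies $Y'\succeq P$ and $\ip H{Y'}=\ip HY$;
\item[(ii)] $\E[\mathbf 1_{\mathcal E}\tr P]\ge1/100$.
\end{itemize}
\end{definition}

\begin{algorithm}[htb]
\caption{Private optimization by partial release (general form)}\label{alg}
\begin{algorithmic}
\State \textbf{Given:} feasible set $\K$, accuracy parameter $\alpha$, a release step
\State $Z_0\gets0$, \ $T\gets\lceil100\ln n\rceil$
\For{$t=0,1,\dots,T-1$}
\State $\tau_t\gets1-\tr Z_t$, \ $\K_t\gets\{Y\succeq0:\ Z_t+\tau_tY\in\K\}$, \ $\alpha_t\gets(t+1)\alpha$
\State Run the release step on $\K_t$ with accuracy $\alpha_t$ to obtain $P_t$
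\If{$\tr P_t\le1/2$ and some $X\in\K$ satisfies $X\succeq Z_t+\tau_tP_t$}
\State $Z_{t+1}\gets Z_t+\tau_tP_t$
\Else
\State $Z_{t+1}\gets Z_t$
\EndIf
\EndFor
\State \textbf{return} some $\hat X\in\K$ with $\hat X\succeq Z_T$, chosen without using the data
\end{algorithmic}
\end{algorithm}

The test in Algorithm~\ref{alg} keeps $\tau_t$ positive and $\K_t$ nonempty. Each $\K_t$ has the form \eqref{eq:K} with the same $\A$, and its members have trace $1$. Only the release step uses the data.

\begin{lemma}\label{lem:general}
If step $t$ is $\alpha_t$-accurate for every $t$, the excess risk of Algorithm~\ref{alg} is at most $10^4\alpha+4B_H/n$.
\end{lemma}
\begin{proof}
Let $v_t=\min\{\ip HX:X\in\K,\ X\succeq Z_t\}$, so that $v_0$ is the optimal value. Condition on the past and let $Y_t$ be the hidden matrix of step $t$. On $\mathcal E$, the matrix $Z_t+\tau_tY'$ shows that the test succeeds and that
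\[
v_{t+1}-v_t\le\tau_t\Big(\ip H{Y_t}-\min_{Y\in\K_t}\ip HY\Big).
\]
The right-hand side is always nonnegative. Outside $\mathcal E$ we still have $v_{t+1}-v_t\le2B_H\tau_t$. Therefore
\[
\E[v_{t+1}-v_t]\le\Big(\alpha_t+\frac{2B_H}{100n}\Big)\E\tau_t .
\]
Property (ii) gives $\E\tau_t\le0.99^t$. Since $\sum_t(t+1)0.99^t=10^4$, we obtain $\E v_T\le v_0+10^4\alpha+2B_H/n$. Finally, $\ip H{\hat X}\le v_T+2B_H\tau_T$ and $\E\tau_T\le1/n$.
\end{proof}

\subsection{Semidefinite Programs}

Let $V$ be the span of the ranges of the matrices in $\K_t$. This subspace is public, and by convexity some member of $\K_t$ is positive definite on it. Taking determinants, logarithms and inverses on $V$, the release step computes
\begin{equation}\label{eq:reg}
Y=\argmin_{X\in\K_t}\ \ip HX+\lambda\tr(X\ln X)-\nu\ln\det X,\qquad
\lambda=\frac{\alpha_t}{2\ln d},\quad\nu=\frac{\alpha_t}{2d}.
\end{equation}
It then draws independent $g_1,\dots,g_k\sim\N(0,Y)$ and outputs
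\begin{equation}\label{eq:P}
P=\frac1{50k}\sum_{j=1}^kg_jg_j^T .
\end{equation}
With $C_0$ the constant of Lemma~\ref{lem:sampling}, the parameters are
\begin{equation}\label{eq:par}
k=\Big\lceil C_0\sqrt{m+1}\,\ln^2(2d)+12\ln\frac{100n}\delta\Big\rceil,\qquad
\alpha=\frac\Delta\varepsilon\sqrt{12\,kd\ln d\,\ln(1/\delta)} .
\end{equation}
The entropy term limits the change in $Y$ in the nuclear norm. The log-determinant term turns this into a bound on the relative change, which governs the privacy of Gaussian samples.

\begin{lemma}\label{lem:stable}
The matrix \eqref{eq:reg} satisfies $\ip HY\le\min_{X\in\K_t}\ip HX+\alpha_t$. If $\tilde Y$ is computed from a neighboring dataset, the eigenvalues $\mu_i$ of $Y^{-1}\tilde Y$ satisfy
\[
J^2:=\sum_i\frac{(\mu_i-1)^2}{\mu_i}\le\frac{\Delta^2d\ln d}{\alpha_t^2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:proofs}, as are those of Lemmas~\ref{lem:sampling} and~\ref{lem:sparse}. We turn first to privacy.

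\begin{theorem}\label{thm:sdppriv}
Algorithm~\ref{alg} with \eqref{eq:reg}--\eqref{eq:par} is $(\varepsilon,\delta)$-DP.
\end{theorem}
\begin{proof}
Put $L=\ln(1/\delta)$ and $a=1+2L/\varepsilon\le3L/\varepsilon$. At step $t$, Lemma~\ref{lem:stable} gives
\[
J^2\le\frac{\varepsilon^2}{12kL(t+1)^2}.
\]
Since $k\ge12L$, we have $aJ\le1/4$. Thus $\mu_i\le2$, and $u_i=\mu_i-1$ satisfies $\sum_iu_i^2\le2J^2$ and $a|u_i|\le1/2$. Diagonalize the two covariances simultaneously and use $-\ln(1+v)\le-v+v^2$ for $|v|\le1/2$. The R\'enyi divergence of order $a$ is
\[
D_a\big(\N(0,\tilde Y)\,\|\,\N(0,Y)\big)
=\sum_i\Big(-\frac{\ln(1+u_i)}2-\frac{\ln(1-(a-1)u_i)}{2(a-1)}\Big)
\le\frac a2\sum_iu_i^2\le aJ^2 .
\]
Composing over the $k$ samples of all steps, with $\sum_t(t+1)^{-2}\le2$, gives divergence at most $a\varepsilon^2/(6L)\le\varepsilon/2$. Conversion from RDP adds $L/(a-1)=\varepsilon/2$.
\end{proof}

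Accuracy is the harder part. The matrix $P$ has low rank, so in general $P\not\preceq Y$, and $50P$ may violate the constraints badly. By duality, however, a completion exists as soon as $P$ lies below $Y$ on the positive semidefinite combinations of the constraints and the objective. The next lemma shows that this needs far fewer than $m$ samples.

\begin{lemma}[One-sided sampling]\label{lem:sampling}
There is an absolute constant $C_0$ with the following property. Let $\mathcal L$ be a linear space of symmetric $d\times d$ matrices of dimension at most $m$, and let $\xi_1,\dots,\xi_k\sim\N(0,I_d)$ be independent, where $k\ge C_0\sqrt m\ln^2(2d)$. With probability at least $1-e^{-k/2}$,
\[
\frac1k\sum_{j=1}^k\xi_j^TA\xi_j\le25\tr A\qquad\text{for every }A\in\mathcal L\text{ with }A\succeq0 .
\]
\end{lemma}

\begin{remark}
The order $\sqrt m$ cannot be lowered. If $\mathcal L$ consists of all symmetric $r\times r$ matrices, then $A=\xi_1\xi_1^T$ violates the conclusion with high probability when $k\ll r$.
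\end{remark}

\begin{theorem}[Excess risk for semidefinite programs]\label{thm:sdp}
Algorithm~\ref{alg} with \eqref{eq:reg}--\eqref{eq:par} always returns a point of $\K$. Its excess risk is at most
\[
\frac{CB_H\sqrt{kd\ln d\,\ln(1/\delta)}}{n\varepsilon}
=\tilde O\Big(\frac{B_H\sqrt d\,m^{1/4}}{n\varepsilon}\Big).
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:general} and~\ref{lem:stable}, it suffices to check (i) and (ii) of Definition~\ref{def:step}. Let $\mathcal S$ be the span of $H,A_1,\dots,A_m$. Write $g_j=Y^{1/2}\xi_j$ and apply Lemma~\ref{lem:sampling} to $\mathcal L=Y^{1/2}\mathcal SY^{1/2}$. On an event $\mathcal E$ of probability at least $1-1/(100n)$,
\begin{equation}\label{eq:dom}
\ip AP\le\tfrac12\ip AY\qquad\text{for every }A\in\mathcal S\text{ with }A\succeq0 .
\end{equation}
The choice $A=I$ gives $\tr P\le1/2$.

Consider the convex cone of linear functionals on $\mathcal S$ of the form $A\mapsto\ip AR$ with $R\succeq0$. It is closed, because $I\in\mathcal S$ bounds $R$ along any convergent sequence of functionals. Its dual cone is $\{A\in\mathcal S:A\succeq0\}$. By \eqref{eq:dom} and the bipolar theorem, it contains $A\mapsto\ip A{Y-P}$. So there is $R\succeq0$ such that $Y'=P+R$ satisfies $\A(Y')=\A(Y)$ and $\ip H{Y'}=\ip HY$. This proves (i).

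Since $\tr Y=1$, we have $\E\tr P=1/50$ and $\E(\tr P)^2\le3/50^2$. The Cauchy--Schwarz inequality gives $\E[\mathbf 1_{\mathcal E}\tr P]\ge(1-\sqrt{0.03})/50\ge1/100$, which is (ii).
\end{proof}

\subsection{Linear Programs}

In the diagonal case we identify matrices with their diagonals and write $h$ for the diagonal of $H$. A random perturbation of the objective now makes the hidden solution nearly sparse, so that we can publish its large entries.

Draw $w_1,\dots,w_d$ independently from the exponential distribution with mean $1$, and compute
\begin{equation}\label{eq:lp}
y=\argmin_{x\in\K_t}\ \ip{h-4\lambda w}x+\lambda\sum_ix_i\ln x_i,\qquad\lambda=\frac{\alpha_t}{9\ln d}.
\end{equation}
Draw $\xi\sim\N(0,\sigma^2I_d)$ and output
\begin{equation}\label{eq:lpP}
P_{ii}=\tfrac12\big(\sqrt{y_i}+\xi_i-\eta\big)_+^2 .
\end{equation}
For a privacy level $\rho\le1$, the parameters are
\begin{equation}\label{eq:lppar}
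\eta=\frac1{16\sqrt m},\qquad\sigma=\frac\eta{\sqrt{2\ln(200nd)}},\qquad\alpha=\frac{9\Delta\ln d}{2\sigma\sqrt\rho}.
\end{equation}

\begin{lemma}\label{lem:sparse}
For fixed $w$, the solutions of \eqref{eq:lp} for $h$ and $\tilde h$ satisfy $\|\sqrt y-\sqrt{\tilde y}\|\le\|h-\tilde h\|_\infty/(2\lambda)$, where square roots are entrywise. Moreover,
\[
\E\sum_i\sqrt{y_i}\le2\sqrt m .
\]
\end{lemma}

\begin{theorem}[Privacy and excess risk for linear programs]\label{thm:lp}
In the diagonal case, Algorithm~\ref{alg} with \eqref{eq:lp}--\eqref{eq:lppar} is $\rho$-zCDP and always returns a point of $\K$. Its excess risk is at most
\[
\frac{CB_H\sqrt{m\ln(nd)}\,\ln d}{n\sqrt\rho}.
\]
With $\rho=\varepsilon^2/(9\ln(1/\delta))$, it is $(\varepsilon,\delta)$-DP and has excess risk $\tilde O(B_H\sqrt m/(n\varepsilon))$.
\end{theorem}
\begin{proof}
Given $w$, step $t$ is a Gaussian mechanism with sensitivity $\Delta/(2\lambda)=\sigma\sqrt\rho/(t+1)$. The total zCDP parameter is at most $\sum_t\rho/(2(t+1)^2)\le\rho$.

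The entropy lies in $[0,\ln d]$ and $w\ge0$. Hence the expected suboptimality of $y$ is at most
\[
\lambda\ln d+4\lambda\,\E\max_iw_i\le\lambda\ln d+4\lambda(1+\ln d)\le\alpha_t .
\]
Let $\mathcal E=\{\|\xi\|_\infty\le\eta\}$. This event is independent of $w$ and has probability at least $1-1/(100n)$. On $\mathcal E$,
\[
y_i-4\eta\sqrt{y_i}\le2P_{ii}\le y_i .
\]
The upper bound gives (i) with $Y'=\diag(y)$. The lower bound and Lemma~\ref{lem:sparse} give
\[
\E[\mathbf 1_{\mathcal E}\tr P]\ge0.99\,(1-8\eta\sqrt m)/2>1/100 .
\]
The claim follows from Lemma~\ref{lem:general}.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $\delta\le1/(100n)$, and suppose that $\kappa$ in \eqref{eq:kappa} exceeds a sufficiently large absolute constant. In both the general and the diagonal case there is a set $\K$ for which every $(\varepsilon,\delta)$-DP algorithm with output in $\K$ has excess risk at least
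\[
c\,B_H\min\Big(1,\frac{\sqrt\kappa}{n\varepsilon}\Big)
\]
on some dataset satisfying Assumption~\ref{ass}.
\end{theorem}
\begin{proof}
We first recall the fingerprinting calculation in dimension $q\ge2500$. Let $n_0=\min(n,\lfloor\sqrt q/(50\varepsilon)\rfloor)$. Draw $\mu$ uniformly from $[-1,1]^q$. Given $\mu$, draw $z_1,\dots,z_{n_0}\in\{\pm1\}^q$ with independent entries and mean $\mu$, and let $\bar z$ be their average. Let $\theta$ be a private function of these vectors with $\|\theta\|\le1$. Differentiating the likelihood gives
\[
(1-\mu_j^2)\frac{\partial}{\partial\mu_j}\E[\theta_j\mid\mu]=\E\Big[\theta_j\sum_i(z_{ij}-\mu_j)\Bigm|\mu\Big].
\]
Integration by parts yields $2\E\ip\theta\mu=\sum_i\E S_i$, where $S_i=\ip\theta{z_i-\mu}$.

Define $S_i'$ in the same way, but with $\theta$ computed from an independent copy of $z_i$ given $\mu$. Then $\E S_i'=0$ and $\E|S_i'|\le1$. Both variables are bounded by $2\sqrt q$, so applying privacy to their upper and lower tails gives $\E S_i\le2\varepsilon+4\delta\sqrt q$. Consequently
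\begin{equation}\label{eq:fp}
\E\ip\theta{\bar z}\le\Big(\frac{n_0}2+1\Big)(2\varepsilon+4\delta\sqrt q)\le0.12\sqrt q .
\end{equation}
On the other hand, the maximum of $\ip\theta{\bar z}$ over the cube $q^{-1/2}[-1,1]^q$ has mean at least $\E\|\mu\|_1/\sqrt q=\sqrt q/2$. In both constructions below, the samples after the first $n_0$ are zero.

\emph{Diagonal case.} Take $q=\min(m-1,\lfloor d/2\rfloor)$ and impose $x_{2j-1}+x_{2j}=1/q$ for $j\le q$. Then $\theta_j=\sqrt q\,(x_{2j-1}-x_{2j})$ ranges over the cube. Give sample $i$ the entries $-B_Hz_{ij}$ and $B_Hz_{ij}$ in these two positions. The objective is $-B_Hn_0\ip\theta{\bar z}/(n\sqrt q)$, so the expected excess risk is at least $0.38B_Hn_0/n$.

\emph{General case.} Let $r\le d/2$ be the largest integer with $r(r+1)/2\le m-1$, and let $q=r(d-r)\ge c\kappa$. Fix the leading $r\times r$ block of $X$ to be $I/(2r)$ and require $\tr X\le1$. By the Schur complement, the lower-left block $\Theta$ ranges over the ball $\|\Theta\|_F\le1/(2\sqrt r)$. Put $\theta=2\sqrt r\,\Theta$.

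View $z_i$ as a $(d-r)\times r$ matrix. Its entries are marginally independent uniform signs, so $\|z_i\|\le C\sqrt d$ with probability at least $0.99$ \cite{Ver}. When this bound holds, set
\[
H_i=-\frac{B_H}{C\sqrt d}\begin{pmatrix}0&z_i^T\\z_i&0\end{pmatrix},
\qquad\text{so that}\qquad\ip{H_i}X=-\frac{B_H\ip\theta{z_i}}{C\sqrt{dr}} .
\]
Otherwise set $H_i=0$. This truncation changes $\bar z$ by at most $0.01\sqrt q$ in expected Euclidean norm. By \eqref{eq:fp} and $q\ge dr/2$, the expected excess risk is at least $cB_Hn_0/n$.
\end{proof}

\begin{remark}\label{rem:release}
A private estimate $\tilde H$ solves \eqref{eq:erm} for every $\K$ with excess risk at most $2\E\|\tilde H-H\|$. Taking $m=d^2$ shows that its worst-case spectral error is at least $cB_H\min(1,d/(n\varepsilon))$. A better way of releasing the Hessian therefore cannot give Theorem~\ref{thm:sdp} through a bound on $\|\tilde H-H\|$.
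\end{remark}

\section{Applications}

We begin with the nonconvex factored problem.

\begin{corollary}[Global nonconvex minimization]\label{cor:factor}
Suppose that $(r+1)(r+2)/2>m$. There is an $(\varepsilon,\delta)$-DP algorithm that returns an exactly feasible point of
\[
\min_{U\in\R^{d\times r}}\ \tr(U^THU)\qquad\text{subject to}\qquad\big(\tr(U^TA_jU)\big)_{j\le m}\in\Omega ,
\]
whose expected value is within $\tilde O(B_H\sqrt d\,m^{1/4}/(n\varepsilon))$ of the global minimum.
\end{corollary}
\begin{proof}
We randomize the rank reduction of \cite{Bar,Pat}, starting from the output of Theorem~\ref{thm:sdp}. If the current $X$ has rank greater than $r$, a dimension count gives a nonzero symmetric $D$ supported on its range with $\A(D)=0$. As $\tr D=0$, the line $X+sD$ meets the semidefinite cone in a bounded segment. Both endpoints are feasible and have smaller rank. Move to a random endpoint with mean $X$, and repeat. This uses no data and preserves the expected objective. The optimal value of \eqref{eq:erm} is at most that of the factored problem.
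\end{proof}

For $m=1$, we obtain a unit vector $p$ with
\begin{equation}\label{eq:eig}
\E\,p^THp\le\lambda_{\min}(H)+\tilde O\big(B_H\sqrt d/(n\varepsilon)\big).
\end{equation}
For the trust-region subproblem, let $g$ be an average of gradients of norm at most $B_g$, and consider minimizing $g^Tp+\frac12p^THp$ over $\|p\|\le R$. Use the vector $U=(1,p/R)/\sqrt2$, the two constraints $X_{11}=1/2$ and $\tr X\le1$, and the objective matrix $\left(\begin{smallmatrix}0&Rg^T\\Rg&R^2H\end{smallmatrix}\right)$. Corollary~\ref{cor:factor} with $r=1$ gives a feasible step with expected global error
\[
\tilde O\big((RB_g+R^2B_H)\sqrt d/(n\varepsilon)\big).
\]

\begin{remark}
In \cite{GW}, the Frobenius sensitivity is $2B_H\sqrt d/n$, so the Hessian noise has spectral norm of order $dB_H\sigma_H/n$, where $\sigma_H$ is their noise multiplier. The Hessian term of their stated sample size contains only one of these two factors of $\sqrt d$. By Remark~\ref{rem:release}, releasing the Hessian cannot avoid the other factor. The bound \eqref{eq:eig} supplies a negative curvature direction without it.
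\end{remark}

Theorem~\ref{thm:lp} likewise gives integral solutions whenever the polytope is integral.

\begin{corollary}[Matchings]
Consider a public bipartite graph with $N$ vertices on each side that has a perfect matching. Let each edge cost be an average of $n$ private values in $[-1,1]$, where one sample contributes to all edges. There is an $(\varepsilon,\delta)$-DP algorithm that returns a perfect matching with expected excess cost $\tilde O(N^{3/2}/(n\varepsilon))$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lp} to the perfect matching polytope scaled by $1/N$, for which $m\le2N+1$ and $d\le N^2$. Write the output as a convex combination of vertices and sample one.
\end{proof}

The usual bounds for noisy costs and for the exponential mechanism are both of order $N^2/(n\varepsilon)$ here. Finally, the algorithms can serve as the linear oracle in the Frank--Wolfe method, following \cite{TTZ}.

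\begin{corollary}[Smooth nonconvex ERM]
Let $f$ be an average of $n$ differentiable losses on $\K$ whose gradients have spectral norm at most $B_H$. Suppose that $f(Y)\le f(X)+\ip{\nabla f(X)}{Y-X}+\frac G2\|Y-X\|_*^2$ on $\K$. For $0<\beta\le\min(G,B_H)$, an $(\varepsilon,\delta)$-DP algorithm finds $X\in\K$ with
\[
\E\max_{Y\in\K}\ip{\nabla f(X)}{X-Y}\le\beta
\qquad\text{using}\qquad
n=\tilde O\Big(\frac{B_H^{3/2}\sqrt{G\kappa}}{\beta^2\varepsilon}\Big)\ \text{samples}.
\]
\end{corollary}
\begin{proof}
Run $N=\lceil32GB_H/\beta^2\rceil$ steps $X\gets X+\gamma(\hat X-X)$ from a public feasible point, where $\gamma=\beta/(4G)$ and $\hat X$ is the output of Algorithm~\ref{alg} for $H=\nabla f(X)$. Split the privacy budget by advanced composition. The stated sample size makes the excess risk of each call at most $\beta/4$. The function $f$ varies by at most $2B_H$ on $\K$, so summing the smoothness inequality bounds the average expected gap by $\beta/4+2G\gamma+2B_H/(\gamma N)\le\beta$. Return one of the first $N$ iterates uniformly at random.
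\end{proof}

\section{Conclusion}

Under a spectral bound on the samples, the price of privacy in linear and semidefinite programming is the square root of the number of parameters of an extreme point. It is attained with exact feasibility by publishing a solution in pieces and keeping the objective matrix hidden.

The results have limits. The upper and lower bounds differ by logarithmic factors, and we assume that each convex subproblem is solved exactly. Corollary~\ref{cor:factor} does not cover rank-one problems with many constraints, where the relaxation may be loose. We also do not improve the best known rates for second-order stationary points of arbitrary smooth losses on $\R^d$ \cite{GLOT,LUW}.

\appendix

\section{Facts about Differential Privacy}\label{app:dp}

An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal M(D)\in S)\le e^\varepsilon\Pr(\mathcal M(D')\in S)+\delta$ for all neighbors $D,D'$ and all events $S$. It is $(a,\beta)$-RDP if the R\'enyi divergence $D_a(\mathcal M(D)\|\mathcal M(D'))$ is always at most $\beta$. It is $\rho$-zCDP if it is $(a,a\rho)$-RDP for every $a>1$. We use these facts from \cite{DR,Mir,BS}.
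\begin{itemize}
\item All three notions survive postprocessing and mixing over data-independent randomness. RDP and zCDP parameters add under adaptive composition.
\item $(a,\beta)$-RDP implies $(\beta+\ln(1/\delta)/(a-1),\delta)$-DP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.
\item Adding $\N(0,\sigma^2I)$ to a vector of Euclidean sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
\item For $\varepsilon\le1$, the adaptive composition of $N$ algorithms that are each $(\varepsilon/\sqrt{8N\ln(2/\delta)},\delta/(2N))$-DP is $(\varepsilon,\delta)$-DP.
\end{itemize}

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:stable}}

The minimizer exists, is unique and is positive definite on $V$. All members of $\K_t$ have trace $1$, so first-order optimality reads
\begin{equation}\label{eq:vi}
\ip{H+\lambda\ln Y-\nu Y^{-1}}{X-Y}\ge0\qquad\text{for all }X\in\K_t .
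\end{equation}
Since $\ln Y\preceq0$, we have $\ip{\ln Y}{X-Y}\le-\tr(Y\ln Y)\le\ln d$. Also $\ip{Y^{-1}}{Y-X}\le d$. Hence $\ip H{Y-X}\le\lambda\ln d+\nu d=\alpha_t$.

Now take $X=\tilde Y$ in \eqref{eq:vi} and add the corresponding inequality for the neighboring dataset. This gives
\[
\lambda\ip{\ln Y-\ln\tilde Y}{Y-\tilde Y}+\nu\ip{\tilde Y^{-1}-Y^{-1}}{Y-\tilde Y}\le\Delta\|Y-\tilde Y\|_* .
\]
The second inner product equals $\sum_i(\mu_i+\mu_i^{-1}-2)=J^2$. The quantum Pinsker inequality states that $\tr Y(\ln Y-\ln\tilde Y)\ge\frac12\|Y-\tilde Y\|_*^2$ for positive definite matrices of trace $1$. Applied in both directions, it bounds the first inner product below by $\|Y-\tilde Y\|_*^2$. Therefore
\[
\nu J^2\le\max_s\,(\Delta s-\lambda s^2)=\frac{\Delta^2}{4\lambda},
\]
and substituting $\lambda$ and $\nu$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sampling}}

We use the following inequality of Tropp \cite{Tro}. For independent centered symmetric $d\times d$ matrices $S_j$,
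\begin{equation}\label{eq:tropp}
\E\Big\|\sum_jS_j\Big\|\le C\sqrt{\ln(2d)\Big\|\sum_j\E S_j^2\Big\|}+C\ln(2d)\Big(\E\max_j\|S_j\|^2\Big)^{1/2}.
\end{equation}
We may assume that $\mathcal L$ has dimension $m\le d^2$ and contains a nonzero positive semidefinite matrix. Let $\Xi$ be the matrix with columns $\xi_j$, and put
\[
\Psi(\Xi)=\max\{\tr(\Xi^TA\,\Xi):\ A\in\mathcal L,\ A\succeq0,\ \tr A=1\}.
\]
The function $\sqrt\Psi$ is a maximum of the functions $\|A^{1/2}\Xi\|_F$, so it is $1$-Lipschitz. By Gaussian concentration, it exceeds its mean by more than $\sqrt k$ with probability at most $e^{-k/2}$. As $\sqrt{14}+1<5$, it suffices to prove that $\E\Psi\le14k$.

\paragraph{A change of basis.}
Let $F_1,\dots,F_m$ be an orthonormal basis of $\mathcal L$, and fix $\omega>0$. For $0\prec M\preceq I$, define the positive semidefinite matrix $\Gamma(M)$ by $\Gamma(M)_{ab}=\tr(F_aMF_bM)$. Choose $M$ to minimize
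\[
\ln\det(\omega I+\Gamma(M))-2\sqrt m\,\ln\det M .
\]
A minimizer exists because this function tends to infinity as $M$ approaches a singular matrix. Write $\Gamma=\Gamma(M)$ and set
\[
\tilde F_a=M^{1/2}F_aM^{1/2},\qquad B_a=\sum_b\big[(\omega I+\Gamma)^{-1/2}\big]_{ab}\tilde F_b,\qquad\Lambda=\sum_aB_a^2 .
\]
The Gram matrix of the $B_a$ is $\Gamma(\omega I+\Gamma)^{-1}\preceq I$. In particular, $\tr\Lambda\le m$.

Replace $M$ by $M^{1/2}(I+sD)M^{1/2}$ for a symmetric $D$. At $s=0$ the derivative of $\Gamma_{ab}$ is $\tr((\tilde F_a\tilde F_b+\tilde F_b\tilde F_a)D)$, so the derivative of the objective is $2\ip{\Lambda-\sqrt m\,I}D$. This is nonnegative for every feasible direction. All $D\preceq0$ are feasible. So is $D=\Pi$, the projector onto the eigenspaces of $M$ with eigenvalue below $1$. The first choice and the second, together with $\tr\Lambda\le m$, give
\begin{equation}\label{eq:scale}
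\Lambda\preceq\sqrt m\,I,\qquad\operatorname{rank}\Pi\le\sqrt m .
\end{equation}

\paragraph{Splitting the quadratic form.}
Let $Q=I-\Pi$, so that $M^{1/2}Q=Q$. Fix $A=\sum_ax_aF_a\succeq0$ with $\tr A=1$, and put $\tilde A=M^{1/2}AM^{1/2}$. Then $\|x\|\le1$ and $\|\tilde A\|_*\le1$. Because $A$ is positive semidefinite, $A\preceq2\Pi A\Pi+2QAQ$. With $W=Q(\Xi\Xi^T-kI)Q$, this yields
\[
\tr(\Xi^TA\,\Xi)\le2\|\Pi\Xi\|^2+2k+2\ip{\tilde A}W .
\]
Let $\mathcal P(W)=\sum_a\ip{B_a}WB_a$ and $\mathcal Tx=\sum_ax_a\tilde F_a$. Then $\Gamma=\mathcal T^*\mathcal T$, $\tilde A=\mathcal Tx$ and $\mathcal P=\mathcal T(\omega I+\Gamma)^{-1}\mathcal T^*$. Hence
\[
\|\tilde A-\mathcal P(\tilde A)\|_F=\|\omega\,\mathcal T(\omega I+\Gamma)^{-1}x\|_F\le\sqrt\omega .
\]
Since $\mathcal P$ is self-adjoint, $\ip{\tilde A}W\le\|\mathcal P(W)\|+\sqrt\omega\,\|W\|_F$. This bound does not involve $A$, so
\begin{equation}\label{eq:psi}
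\Psi\le2\|\Pi\Xi\|^2+2k+2\|\mathcal P(W)\|+2\sqrt\omega\,\|\Xi\Xi^T-kI\|_F .
\end{equation}

\paragraph{Taking expectations.}
A standard Gaussian $r\times k$ matrix has expected norm at most $\sqrt r+\sqrt k$, and its norm has variance at most $1$. By \eqref{eq:scale},
\[
\E\|\Pi\Xi\|^2\le(m^{1/4}+\sqrt k)^2+1\le5k .
\]
Next, $\mathcal P(W)$ is a sum of $k$ independent copies $S_j$ of
\[
S=\sum_a\zeta_aB_a,\qquad\zeta_a=\xi^TQB_aQ\xi-\tr(QB_aQ),\qquad\xi\sim\N(0,I_d).
\]
For any vector $v$, we have $\E\ip v\zeta^2=2\|Q(\sum_av_aB_a)Q\|_F^2\le2\|v\|^2$. The covariance of $\zeta$ is thus at most $2I$, and therefore $\E S^2\preceq2\Lambda\preceq2\sqrt m\,I$.

Also $\|S\|\le\|S\|_F\le\|\zeta\|$. Each $\zeta_a$ is a quadratic polynomial in $\xi$, so Gaussian hypercontractivity gives $\|\zeta_a\|_{L_s}\le(s-1)\|\zeta_a\|_{L_2}\le\sqrt2\,s$ for $s\ge2$. Minkowski's inequality then gives $(\E\|\zeta\|^s)^{1/s}\le s\sqrt{2m}$. With $s=2+\ln k$, we obtain $(\E\max_j\|S_j\|^2)^{1/2}\le C\sqrt m\ln(2k)$. By \eqref{eq:tropp},
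\[
\E\|\mathcal P(W)\|\le C\sqrt{k\sqrt m\,\ln(2d)}+C\sqrt m\,\ln(2d)\ln(2k).
\]
Since $m\le d^2$, this is at most $k$ whenever $k\ge C_0\sqrt m\ln^2(2d)$ and $C_0$ is large enough. These estimates are uniform in $\omega$. Taking expectations in \eqref{eq:psi} and letting $\omega\to0$ gives $\E\Psi\le14k$. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

The entropy has infinite slope at zero, so $y$ and $\tilde y$ are positive on every coordinate that is not identically zero on $\K_t$. Adding their optimality conditions gives
\[
\lambda\sum_i(y_i-\tilde y_i)(\ln y_i-\ln\tilde y_i)\le\|h-\tilde h\|_\infty\|y-\tilde y\|_1 .
\]
The left side is at least $4\lambda\|\sqrt y-\sqrt{\tilde y}\|^2$, by the inequality $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$. On the right, $\|y-\tilde y\|_1\le2\|\sqrt y-\sqrt{\tilde y}\|$. This proves the first claim. It also shows that $y$ and $\sqrt y$ are Lipschitz functions of $w$.

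For the second claim, consider the convex function
\[
\Phi(w)=\max_{x\in\K_t}\ \ip{4\lambda w-h}x-\lambda\sum_ix_i\ln x_i ,
\]
whose gradient is $4\lambda y(w)$. Fix a point $w_0$ at which $y$ and $\sqrt y$ are differentiable, and write $y=y(w_0)$. Restrict the maximization to nonnegative vectors supported on the support of $y$ with $\A(x)=\A(y)$. The resulting function $\Phi_0$ satisfies $\Phi_0\le\Phi$, with equality at $w_0$.

Let $D=\diag(\sqrt y)$, let $a_j$ be the diagonal of $A_j$, and let $\Pi$ be the orthogonal projector onto the span of $Da_1,\dots,Da_m$. On the support of $y$, the restricted objective has Hessian $-\lambda D^{-2}$. By the implicit function theorem, its maximizer is smooth near $w_0$, with derivative $4D(I-\Pi)D$ at $w_0$. Since $\nabla^2\Phi(w_0)\succeq\nabla^2\Phi_0(w_0)$, we conclude that $\partial y_i/\partial w_i\ge4y_i(1-\Pi_{ii})$. Hence, almost everywhere,
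\[
\frac{\partial\sqrt{y_i}}{\partial w_i}\ge2\sqrt{y_i}\,(1-\Pi_{ii}).
\]
For a nonnegative Lipschitz function $\varphi$ of a standard exponential variable, integration by parts gives $\E\varphi'=\E\varphi-\varphi(0)\le\E\varphi$. Applying this in each coordinate and summing, we obtain
\[
\E\sum_i\sqrt{y_i}\ \ge\ 2\,\E\sum_i\sqrt{y_i}-2\,\E\sum_i\sqrt{y_i}\,\Pi_{ii}.
\]
Finally, $\sum_iy_i=1$ and $\sum_i\Pi_{ii}^2\le\tr\Pi\le m$, so the last sum is at most $\sqrt m$. Rearranging gives $\E\sum_i\sqrt{y_i}\le2\sqrt m$. \qed

\end{document}
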